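\documentclass[10pt]{amsart}

\usepackage{times,amsmath,amsbsy,amssymb,mathrsfs,enumerate}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bs}{\boldsymbol}
\newcommand{\mcal}{\mathcal}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[Worst-case convergence of block preconditioned GMRes]{Sharp Worst-Case Convergence Analysis for a Class of Block Preconditioned GMRes Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Block preconditioned GMRes is analyzed for classes of systems whose blocks are uniformly bounded and are described by linear matrix inequalities and nested Schur complement bounds. Residuals are measured in the inner product in which these bounds are stated. For every such class, and every preconditioner built from the blocks by sums, products and inverses, the set of attainable eigenvalues is shown to determine the worst-case convergence factor exactly. If each system can be deformed within the class into one with positive preconditioned spectrum, then GMRes converges uniformly in the dimension if and only if no eigenvalue in $(-\infty,0]$ is attainable. For the saddle point preconditioner of Bank, Welfert and Yserentant, with the spectra of the two preconditioned blocks in $[\mu_1,\mu_2]$ and $[\kappa_1,\kappa_2]$, this condition is $2/\mu_2+1/\sqrt{\kappa_2}>1$. When it fails, there are systems on which GMRes stagnates for any prescribed number of steps. For symmetric systems with $\mu_1,\kappa_1\le 1/2$, $1\le\mu_2\le2$ and $\kappa_2\ge1$, the worst-case number of iterations is determined up to absolute constants.
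\end{abstract}

\maketitle

\section{Introduction}
Mixed finite element methods and constrained optimization lead to large linear systems with a block structure. A standard way to solve them is the generalized minimal residual (GMRes) method, with a preconditioner assembled from inexact solvers for the blocks~\cite{BGL}. The main example is the saddle point system
\begin{equation}\label{eq:saddle}
\mcal A\begin{pmatrix}u\\ p\end{pmatrix}:=
\begin{pmatrix}A&B^{\intercal}\\ B&-C\end{pmatrix}
\begin{pmatrix}u\\ p\end{pmatrix}=
\begin{pmatrix}f\\ g\end{pmatrix}.
\end{equation}
Here $A\in\mathbb R^{n\times n}$ is symmetric positive definite (SPD) unless stated otherwise, $C\in\mathbb R^{m\times m}$ is symmetric positive semi-definite, and $BB^{\intercal}+C$ is nonsingular.

Let $R_A$ be an SPD approximation of $A^{-1}$, let $S=BR_AB^{\intercal}+C$, and let $R_S$ be an SPD approximation of $S^{-1}$. One step of the iteration of Bank, Welfert and Yserentant (BWY)~\cite{BWY} inverts the approximate block factorization (ABF) preconditioner
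\begin{equation}\label{eq:ABF}
\hat{\mcal A}=
\begin{pmatrix}I&0\\ BR_A&I\end{pmatrix}
\begin{pmatrix}R_A^{-1}&0\\ 0&-R_S^{-1}\end{pmatrix}
\begin{pmatrix}I&R_AB^{\intercal}\\ 0&I\end{pmatrix}
=:\mcal L\,\mcal H\,\mcal U .
\end{equation}
What is usually known about the inner solvers is a pair of spectral equivalences
\begin{equation}\label{eq:equiv}
\mu_1R_A^{-1}\le A\le\mu_2R_A^{-1},\qquad
\kappa_1R_S^{-1}\le S\le\kappa_2R_S^{-1},
\end{equation}
with $0<\mu_1\le\mu_2$ and $0<\kappa_1\le\kappa_2$. One would like to know for which constants GMRes converges at a rate independent of $n$ and $m$, and what this rate is.

Chen and Wu~\cite{ChenWu} proved a field-of-values (FOV) equivalence, and hence uniform convergence, when $\mu_2<2$, that is, when the inner iteration for $A$ converges. They use the inner product given by $\mcal L\mcal D\mcal U$, where $\mcal D=\diag(R_A^{-1},R_S^{-1})$, and we use it as well. To compare rates, enlarge the intervals in \eqref{eq:equiv} if necessary so that
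\begin{equation}\label{eq:range}
\mu_1\le\tfrac12,\qquad \kappa_1\le\tfrac12,\qquad 1\le\mu_2\le2,\qquad \kappa_2\ge1 .
\end{equation}
The constants in~\cite{ChenWu} then give $O(N_{\rm FOV}^2)$ iterations per digit by Elman's estimate~\cite{Elman}, and $O(N_{\rm FOV})$ by its improvement in~\cite{BGT}, where
$$
N_{\rm FOV}=\frac{\kappa_2}{\min\{\mu_1,(2-\mu_2)\kappa_1\}} .
$$

For other block preconditioners the situation is similar. FOV analysis gives sufficient conditions, which for inexact solvers involve a scaling or an accuracy requirement~\cite{KS,LW}. Chen and Greif~\cite{CG} allow the origin in the field of values if the skew-symmetric part is small. Southworth, Sivas and Rhebergen~\cite{SSR} reduce the question to the Schur complement if one block is inverted exactly. Norm estimates are available when the stationary iteration itself converges~\cite{BWY,Zulehner,Notay19}, and special one-sided scalings make the preconditioned matrix self-adjoint~\cite{BP,SZ}. Much more is known about eigenvalues; for \eqref{eq:ABF} see~\cite{Bergamaschi,SS,Notay14}. But the preconditioned matrices are not normal, and Greenbaum, Pt\'ak and Strako\v s~\cite{GPS} showed that any non-increasing convergence curve is compatible with any nonzero eigenvalues. Eigenvalue bounds are therefore regarded as an indication of convergence rather than a proof; see~\cite{Embree,SSR}.

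We show that they are a proof, provided they hold for a whole class of systems defined by assumptions such as \eqref{eq:equiv}. We allow any number of fields, nonsymmetric blocks, and any preconditioner formed from the blocks by sums, products and inverses. The blocks must be uniformly bounded, and the assumptions must be linear matrix inequalities or bounds on nested Schur complements (Definition~\ref{def:class}). Let $\Sigma$ be the set of all eigenvalues of all preconditioned matrices in the class. Let $\theta_k$ be the supremum of the relative GMRes residual after $k$ steps, over all these matrices, of all sizes, and all initial residuals. Theorem~\ref{the:general} states that
\begin{equation}\label{eq:intro1}
\lim_{k\to\infty}\theta_k^{1/k}
=\inf_{k\ge1}\Big(\min_{\deg\varphi\le k,\ \varphi(0)=1}\ \max_{z\in\Sigma}|\varphi(z)|\Big)^{1/k},
\end{equation}
which is the value one would obtain for normal matrices. Theorem~\ref{the:enclosure} gives a non-asymptotic version. These are statements about a class and not about a single matrix, so they do not conflict with~\cite{GPS}.

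A simple criterion follows. Suppose that every system can be deformed within the class into one with positive preconditioned spectrum, for instance by switching off the coupling of the fields. Writing $\mcal P$ for the preconditioner, GMRes converges uniformly if and only if
\begin{equation}\label{eq:intro2}
\mcal A+t\,\mcal P\ \text{ is nonsingular for all } t\ge0 \text{ and all systems in the class}.
\end{equation}
If \eqref{eq:intro2} fails, then for every $k$ the class contains a system of size $O(k)$ on which GMRes makes no progress in $k$ steps. Unlike FOV equivalence, \eqref{eq:intro2} is necessary as well as sufficient, and it can be checked without searching for an inner product.

We then answer the two questions above for the ABF preconditioner. Under \eqref{eq:equiv}, GMRes converges uniformly if and only if
\begin{equation}\label{eq:eta}
\eta=\eta(\mu_2,\kappa_2):=\frac2{\mu_2}+\frac1{\sqrt{\kappa_2}}-1>0 ,
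\end{equation}
and the same threshold holds for nonsymmetric $A$ with positive definite symmetric part (Theorem~\ref{the:threshold}). So the inner iteration for $A$ need not converge: if $R_S^{-1}\ge S$, every $\mu_2$ is allowed. On the other hand, spectral equivalence alone is not enough. GMRes can stagnate with $R_A=4A^{-1}$ and $R_S=4S^{-1}$. The bound $2$ for $\mu_2$ in~\cite{ChenWu} is the largest one that works for all $\kappa_2$.

For symmetric $A$ and constants in the range \eqref{eq:range}, Theorem~\ref{the:count} gives
\begin{equation}\label{eq:intro3}
e^{-400k/N}\le\theta_k\le96\,e^{-c_0k/N},\qquad
N=\sqrt{\frac{\kappa_2}{\mu_1\kappa_1\eta}},
\end{equation}
with an absolute constant $c_0>0$. For a fixed convergent solver $R_A$, such as one multigrid V-cycle, $N$ is of order $\sqrt{\kappa_2/\kappa_1}$, whereas $N_{\rm FOV}$ is of order $\kappa_2/\kappa_1$. GMRes thus obeys the square-root law of the conjugate gradient method, although the spectrum is not real in general.

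We use the following notation. The Euclidean inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$, extended to complex vectors when eigenvalues or resolvents are considered, and $\|v\|_M^2=(Mv,v)$ for SPD $M$. Inequalities between symmetric matrices are in the sense of quadratic forms. Let $\Pi_k$ be the set of real polynomials $\varphi$ of degree at most $k$ with $\varphi(0)=1$. The GMRes residuals for a real matrix $\mcal T$ satisfy $\|\bs r_k\|=\min_{\varphi\in\Pi_k}\|\varphi(\mcal T)\bs r_0\|$. For a compact set $K\subset\mathbb C$ we put
$$
e_k(K)=\min_{\varphi\in\Pi_k}\max_{z\in K}|\varphi(z)| .
$$
We call $K$ a \emph{full continuum} if it has more than one point and both $K$ and its complement are connected. Its Green's function is $G_K=\log|\Phi|$, where $\Phi$ maps the complement of $K$ conformally onto $\{|\zeta|>1\}$ and fixes $\infty$.

Section 2 contains the analysis for general block preconditioners. In Section 3 we derive the convergence threshold and the number of iterations for the ABF preconditioner.

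\section{Convergence analysis for block preconditioners}
In this section we define the classes of systems, reduce each class to its members of bounded size, and prove \eqref{eq:intro1} and \eqref{eq:intro2}.

\subsection{Admissible classes}
Fix a number $s$ of fields and finitely many symbols $X_j$, each with a source and a target in $\{1,\dots,s\}$. An \emph{instance} consists of finite-dimensional real Euclidean spaces $V_1,\dots,V_s$, possibly of dimension zero, and linear maps $X_j$ between the prescribed spaces. These maps are the \emph{blocks}.

The \emph{elementary formulas} are the $X_j$, the $X_j^{\intercal}$, and the coordinate injections and projections between finite direct sums of the $V_i$, with repetitions allowed. A \emph{formula} is obtained from these by finitely many real linear combinations, products, and inversions of formulas whose source and target agree. It is \emph{defined} at an instance if all its inverses exist there. It is \emph{affine} if it is a block matrix whose entries are linear combinations of the $X_j$, the $X_j^{\intercal}$ and identities.

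We consider assumptions of the form ``$(Hw,w)\ge0$ for all real $w$'', of two types.
\begin{enumerate}
\item[(A1)] $H$ is affine.
\item[(A2)] $H=L_0+L_1FL_2$ acts on a direct sum of copies of one space $V_i$, where $L_0,L_1,L_2$ are affine and the formula $F$ involves only $V_1,\dots,V_{i-1}$. We call $i$ the \emph{level} of the assumption.
\end{enumerate}

\begin{definition}\label{def:class}\rm
Let $\mathfrak C$ be the set of all instances satisfying a finite list of such assumptions, and let $\mcal T$ be a formula acting on $V=V_1\oplus\dots\oplus V_s$. We call $(\mathfrak C,\mcal T)$ an \emph{admissible class} if
\begin{enumerate}[(i)]
\item the blocks are uniformly bounded on $\mathfrak C$, and $V\ne\{0\}$ for some member;
\item the formula $F$ in an assumption of level $i$ is defined at every instance that satisfies the assumptions (A1) and the assumptions (A2) of level less than $i$;
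\item $\mcal T$ is defined at every member of $\mathfrak C$.
\end{enumerate}
\end{definition}

The formula $\mcal T$ is the preconditioned matrix. For an admissible class we set
$$
\Sigma=\bigcup_{\mathfrak C}\,\{\text{eigenvalues of }\mcal T\},\qquad
\theta_k=\sup_{\mathfrak C}\ \sup_{\bs r_0\ne0}\frac{\|\bs r_k\|}{\|\bs r_0\|}.
$$
We say that GMRes \emph{converges uniformly} if $\theta_k\le M\sigma^k$ for all $k$, with constants $M$ and $\sigma<1$. Note that $\mathfrak C$ is closed under direct sums and that $\mcal T$ respects them.

\begin{remark}\label{rm:examples}\rm
An SPD solver for the $i$-th field is absorbed into the inner product of $V_i$. Further solvers, symmetric or not, are additional blocks. The conditions $X=X^{\intercal}$, $\|X\|\le\beta$ and $\|Xv\|^2\le\beta(Xv,v)$ are of type (A1), with
$$
H=\begin{pmatrix}0&X-X^{\intercal}\\0&0\end{pmatrix},\qquad
\begin{pmatrix}\beta I&X^{\intercal}\\X&\beta I\end{pmatrix},\qquad
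\begin{pmatrix}\beta X&X^{\intercal}\\X&I\end{pmatrix},
$$
and so are coercivity and spectral bounds for $X$. Upper and lower bounds for $BB^{\intercal}+C$ or $BA^{-1}B^{\intercal}+C$, including the inf-sup condition, are of type (A2) and level $2$. Bounds for further nested Schur complements have higher levels. Block diagonal, triangular, factorization and splitting preconditioners, with any fixed number of inner sweeps, are formulas. $\Box$
\end{remark}

\subsection{Reduction to bounded dimension}
Given an instance and subspaces $W_i\subset V_i$, the \emph{compressed instance} is obtained by restricting each block to the subspace at its source and projecting orthogonally onto the subspace at its target. We write $F_W$ for the value of a formula $F$ at the compressed instance. If $F$ is affine, then $F_W$ is the compression of $F$; for products and inverses this is false in general. We say that a vector in a direct sum of the $V_i$ \emph{lies in $W$} if each of its components lies in the corresponding $W_i$.

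Compression onto the vectors met in evaluating a formula is a known device for noncommutative polynomial inequalities~\cite{HKM}, and is related to operator interpolation in performance estimation~\cite{BHG}. To preserve Schur complement bounds we combine it with an enrichment similar to the supremizers of reduced basis methods~\cite{RV}.

\begin{lemma}\label{lem:compress}
For an admissible class there is an integer $d$ with the following property. For every member and every complex vector $\bs x$ there are subspaces $W_i\subset V_i$ with $\sum_i\dim W_i\le d$ such that $\re\bs x$ and $\im\bs x$ lie in $W$, the compressed instance belongs to $\mathfrak C$, and
$$
\mcal T_W\bs x=\mcal T\bs x .
$$
The integer $d$ depends only on the shape of the formulas, not on the real coefficients in them.
\end{lemma}
\begin{proof}
For a formula $F$ defined at the member and a real vector $y$, define a finite set of vectors $\mcal R(F,y)$ recursively. For elementary $F$ let $\mcal R(F,y)=\{y,Fy\}$, and put
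\begin{align*}
\mcal R(\alpha F_1+\beta F_2,y)&=\mcal R(F_1,y)\cup\mcal R(F_2,y),\\
\mcal R(F_1F_2,y)&=\mcal R(F_2,y)\cup\mcal R(F_1,F_2y),\\
\mcal R(F^{-1},y)&=\mcal R(F,F^{-1}y).
\end{align*}
The size of $\mcal R(F,y)$ is bounded in terms of the shape of $F$. We claim that if $F_W$ is defined and all vectors of $\mcal R(F,y)$ lie in $W$, then
\begin{equation}\label{eq:record}
y\text{ and }Fy\text{ lie in }W,\qquad F_Wy=Fy .
\end{equation}
This is clear for elementary formulas, and it passes to linear combinations and products. For $F^{-1}$, apply \eqref{eq:record} to $F$ and $y'=F^{-1}y$. Then $y'$ and $y$ lie in $W$ and $F_Wy'=y$, so that $F_W^{-1}y=y'$. This proves the claim.

We choose the subspaces from the last field to the first. Start with the collection $\mcal R(\mcal T,\re\bs x)\cup\mcal R(\mcal T,\im\bs x)$. For $i=s,s-1,\dots,1$, do the following.
\begin{itemize}
\item Let $W_i$ be the span of all $V_i$-components of the vectors collected so far.
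\item For each assumption $H=L_0+L_1FL_2$ of level $i$, and each $w$ in a basis of the corresponding sum of copies of $W_i$, add $\mcal R(F,L_2w)$ to the collection.
\end{itemize}
The vectors added at stage $i$ have components only in $V_1,\dots,V_{i-1}$. Hence at the end all collected vectors lie in $W$, and the dimensions are bounded in terms of the shapes of the formulas.

The assumptions (A1) hold for the compressed instance, since $H_W$ is the compression of $H$. We verify the assumptions (A2) by upward induction on the level. If those of level less than $i$ hold, then in an assumption of level $i$ the formula $F_W$ is defined, by Definition~\ref{def:class}(ii). For each chosen basis vector $w$, \eqref{eq:record} shows that $L_2w$ and $FL_2w$ lie in $W$ and that $F_W(L_2)_Ww=FL_2w$. So $H_Ww$ is the orthogonal projection of $Hw$. By linearity $H_W$ is the compression of $H$, and the assumption is inherited.

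The compressed instance is therefore a member. In particular $\mcal T_W$ is defined, and \eqref{eq:record} gives $\mcal T_W\bs x=\mcal T\bs x$.
\end{proof}

As a consequence, the resolvents of all members behave like those of $d\times d$ matrices.
\begin{lemma}\label{lem:resolvent}
For an admissible class, $\Sigma$ is compact and $\Lambda:=\sup_{\mathfrak C}\|\mcal T\|$ is finite. Every point of $\Sigma$ is an eigenvalue for a member with $\dim V\le d$. For every member and every $z\notin\Sigma$,
\begin{equation}\label{eq:resolvent}
\|(zI-\mcal T)^{-1}\|\le\frac1{\dist(z,\Sigma)}\left(1+\frac{2\Lambda}{\dist(z,\Sigma)}\right)^{d-1}.
\end{equation}
\end{lemma}
\begin{proof}
Fix the dimensions of the $V_i$ and orthonormal bases. The assumptions (A1) define a closed set of instances. On the closed set where, in addition, the assumptions of level less than $i$ hold, the formulas of level $i$ are defined and continuous. So the assumptions of level $i$ define a closed subset of it. The members with the given dimensions thus form a closed and bounded set, and $\mcal T$ is continuous on it.

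Applying Lemma~\ref{lem:compress} to an eigenvector, and to a vector at which $\|\mcal T\|$ is attained, we see that $\Sigma$ and $\Lambda$ do not change if only members with $\dim V\le d$ are considered. This proves the first two sentences.

Let $t=\dist(z,\Sigma)>0$. Given $\bs x\neq0$, let $\mcal T_W$ be as in Lemma~\ref{lem:compress}, of size $d'\le d$. Its eigenvalues lie in $\Sigma$, so $|\det(zI-\mcal T_W)|\ge t^{d'}$. Moreover $\|zI-\mcal T_W\|\le|z|+\Lambda\le t+2\Lambda$. Since the modulus of the determinant is the product of the singular values,
$$
\|(zI-\mcal T)\bs x\|=\|(zI-\mcal T_W)\bs x\|\ge\frac{t^{d'}}{(t+2\Lambda)^{d'-1}}\|\bs x\|\ge\frac{t^{d}}{(t+2\Lambda)^{d-1}}\|\bs x\| ,
$$
which is \eqref{eq:resolvent}.
\end{proof}

\subsection{Convergence of GMRes}
We need two tools. The first gives lower bounds. It is the argument of Greenbaum and Gurvits~\cite{GG} for normal matrices, applied to a direct sum.

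\begin{lemma}\label{lem:lower}
Let $K\subset\mathbb C$ be compact and non-empty, and for each $z\in K$ let $\mcal T_z$ be a real matrix with eigenvalue $z$. For every $k$ there are a direct sum of at most $2k+2$ of these matrices and a real vector $\bs r_0\ne0$ such that $\|\bs r_k\|\ge e_k(K)\|\bs r_0\|$.
\end{lemma}
\begin{proof}
The functions $\varphi\mapsto|\varphi(z)|^2$ are smooth and convex on the $k$-dimensional affine space $\Pi_k$. Let $\varphi_*$ minimize their maximum over $K$. Then zero lies in the convex hull of the gradients at $\varphi_*$ of those functions for which $|\varphi_*(z)|=e_k(K)$, since otherwise a separating direction would decrease the maximum. By Carath\'eodory's theorem there are $k+1$ such points $z_j$ and weights $\omega_j\ge0$ with sum $1$ for which $\sum_j\omega_j|\varphi(z_j)|^2$ has zero gradient at $\varphi_*$. By convexity,
$$
\sum_j\omega_j|\varphi(z_j)|^2\ge e_k(K)^2\qquad\text{for all }\varphi\in\Pi_k .
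$$
Let $\bs x_j$ be a unit eigenvector of $\mcal T_{z_j}$ for $z_j$. Take $\mcal T=\bigoplus_j(\mcal T_{z_j}\oplus\mcal T_{z_j})$ and $\bs r_0=\bigoplus_j\sqrt{\omega_j}\,(\re\bs x_j,\im\bs x_j)$. Then $\|\bs r_0\|=1$, and $\|\varphi(\mcal T)\bs r_0\|^2$ equals the sum above for every real $\varphi$.
\end{proof}

The second tool turns a resolvent bound into a residual polynomial. Toh and Trefethen~\cite{TT} estimate Faber polynomials in this way, with a factor that grows with the degree. We insert a weight that removes this factor, at the price of halving the exponent.

\begin{lemma}\label{lem:faber}
Let $K$ be a full continuum that contains the spectrum of a real matrix $\mcal T$ but not the origin. Put $\gamma=G_K(0)$ and $\Gamma=\{G_K=\gamma/2\}$. If $\|(zI-\mcal T)^{-1}\|\le M/\dist(z,K)$ on $\Gamma$, with $M\ge1$, then
$$
\min_{\varphi\in\Pi_k}\|\varphi(\mcal T)\|\le16M e^{-k\gamma/2}\qquad\text{for all }k .
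$$
\end{lemma}
\begin{proof}
Let $r=e^{\gamma/2}$, rotate $\Phi$ so that $\Phi(0)=r^2$, and let $\Psi=\Phi^{-1}$. If $|\zeta|=r$, the open disc with center $\zeta$ and radius $r-1$ lies in the annulus with radii $1$ and $r^2$. Its image under $\Psi$ therefore avoids $K$ and $0$. Koebe's one-quarter theorem gives, for $z=\Psi(\zeta)\in\Gamma$,
\begin{equation}\label{eq:koebe}
\min\{\dist(z,K),|z|\}\ge\tfrac14(r-1)|\Psi'(\zeta)| .
\end{equation}
The function
$$
f(z)=r^{-2k}\,\Phi(z)^k\left(\frac{1-r^{-2}}{1-1/\Phi(z)}\right)^2
$$
is analytic outside $K$, has a pole of order $k$ at $\infty$, and satisfies $f(0)=1$. Let $\psi$ be its polynomial part at $\infty$. Since $f-\psi$ vanishes at $\infty$ and the origin is outside $\Gamma$, Cauchy's formula gives
$$
\psi(\mcal T)=\frac1{2\pi i}\int_\Gamma f(z)(zI-\mcal T)^{-1}\,dz,\qquad
\psi(0)-1=\frac1{2\pi i}\int_\Gamma\frac{f(z)}z\,dz .
$$
Now $\frac1{2\pi}\int_{|\zeta|=r}|1-1/\zeta|^{-2}|d\zeta|=r/(1-r^{-2})$. Together with \eqref{eq:koebe} this yields
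$$
\frac1{2\pi}\int_\Gamma\frac{|f(z)|\,|dz|}{\min\{\dist(z,K),|z|\}}\le\frac{4r(1-r^{-2})}{r-1}\,r^{-k}\le8r^{-k}.
$$
Hence $\|\psi(\mcal T)\|\le8Mr^{-k}$ and $|\psi(0)-1|\le8r^{-k}$. If $8r^{-k}\le1/2$, let $\varphi$ be the polynomial whose coefficients are the real parts of those of $\psi/\psi(0)$. As $\mcal T$ is real, $\|\varphi(\mcal T)\|\le16Mr^{-k}$. Otherwise take $\varphi=1$.
\end{proof}

We are ready for the main result of this section.
\begin{theorem}\label{the:general}
Let $(\mathfrak C,\mcal T)$ be an admissible class and let $\rho=\inf_{k\ge1}e_k(\Sigma)^{1/k}$.
\begin{enumerate}[\rm(i)]
\item For every $\sigma>\rho$ there is a constant $M_\sigma$ such that
$$
\rho^k\le e_k(\Sigma)\le\theta_k\le M_\sigma\sigma^k\qquad\text{for all }k\ge1 .
$$
In particular $\theta_k^{1/k}\to\rho$.
\item If the origin lies in the unbounded component of $\mathbb C\setminus\Sigma$, then GMRes converges uniformly. Otherwise, for every $k$ there are a member with $\dim V\le(2k+2)d$ and a vector $\bs r_0\ne0$ such that $\|\bs r_k\|=\|\bs r_0\|$.
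\item If $\Sigma\cap(-\infty,0]=\emptyset$, then GMRes converges uniformly. The converse holds if every member can be joined by a continuous path of members to one for which all eigenvalues of $\mcal T$ are real and positive.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The first inequality is the definition of $\rho$. The second follows from Lemma~\ref{lem:lower}, since $\mathfrak C$ is closed under direct sums. For the third we may assume $\sigma<1$. Choose $j$ and $\varphi\in\Pi_j$ with $|\varphi|<\sigma^j$ on $\Sigma$. As $\Sigma$ is compact, there is a cycle in $\{|\varphi|<\sigma^j\}\setminus\Sigma$ that winds once around each point of $\Sigma$. By \eqref{eq:resolvent}, the resolvents of all members are bounded on this cycle by one constant. Cauchy's formula gives $\|\varphi(\mcal T)^l\|\le M\sigma^{jl}$ for all $l\ge0$, with $M$ independent of $l$ and of the member. Taking $l=\lfloor k/j\rfloor$ gives $\theta_k\le M\sigma^{-j}\sigma^k$.

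(ii) In the first case, Runge's theorem provides a polynomial $\psi$ with $|1-z\psi(z)|<1$ on $\Sigma$. Since $\Sigma$ is symmetric about the real axis, we may replace the coefficients of $\psi$ by their real parts. Thus $\rho<1$ and (i) applies. In the second case the origin lies in $\Sigma$ or in a bounded component of the complement. The maximum principle gives $e_k(\Sigma)=1$, and we apply Lemma~\ref{lem:lower} with members of dimension at most $d$.

(iii) If $\Sigma$ misses $(-\infty,0]$, this half-line joins the origin to infinity, and (ii) applies. Conversely, let $\lambda\le0$ be an eigenvalue for some member. If $0\in\Sigma$, we are in the second case of (ii), so assume $0\notin\Sigma$. Along a continuous path of matrices the eigenvalues can be chosen as continuous functions of the parameter~\cite[Chapter II, Theorem 5.2]{Kato}. Hence $\Sigma$ contains a path from $\lambda<0$ to a positive number. Along it the argument changes by an odd multiple of $\pi$. The conjugate path also lies in $\Sigma$, and traversed backwards it has the same change of argument. Together they form a closed curve in $\Sigma$ with odd winding number about the origin. So the origin is not in the unbounded component of $\mathbb C\setminus\Sigma$, and we are again in the second case of (ii).
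\end{proof}

If $\mcal T$ is similar to $\mcal P^{-1}\mcal A$, the condition in (iii) is \eqref{eq:intro2}. Whenever GMRes converges uniformly, we have $\theta_k<1$ for large $k$, so restarted GMRes also converges uniformly for a restart length that depends only on the class.

A connected eigenvalue enclosure gives an explicit estimate.
\begin{theorem}\label{the:enclosure}
Let $(\mathfrak C,\mcal T)$ be an admissible class, and let $K\supset\Sigma$ be a full continuum with $0\notin K$. With $\gamma=G_K(0)$,
$$
\theta_k\le16\left(1+\frac{128\,\Lambda}{\min\{\gamma,1\}^2\diam K}\right)^{d-1}e^{-k\gamma/2}.
$$
\end{theorem}
\begin{proof}
We use the notation of the proof of Lemma~\ref{lem:faber}. The classical distortion estimates for exterior maps~\cite{Pommerenke} state that $|\Psi'(\zeta)|\ge(1-|\zeta|^{-2})|\Psi'(\infty)|$ and $|\Psi'(\infty)|\ge\frac14\diam K$. Also $(r-1)(1-r^{-2})\ge\frac14\min\{\gamma,1\}^2$. By \eqref{eq:koebe},
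$$
\dist(z,\Sigma)\ge\dist(z,K)\ge\tfrac1{64}\min\{\gamma,1\}^2\diam K\qquad\text{on }\Gamma .
$$
Insert this in \eqref{eq:resolvent} and apply Lemma~\ref{lem:faber}.
\end{proof}

Since $d$ does not depend on the constants in the assumptions, the prefactor adds only a logarithmic term to the number of digits that have to be gained.

\begin{remark}\rm
Some restriction on the form of the assumptions is necessary. Consider complex matrices with $\|X\|\le1$, $U^*U=I$ and $UX=e^{i}XU$, and let $\mcal T=I-2X$. These conditions are closed, bounded and preserved by direct sums, and they can be written as polynomial conditions on real blocks. The spectrum of $X$ is finite and invariant under an irrational rotation, so $\Sigma=\{1\}$. But the $n\times n$ shift $X\bs e_j=\bs e_{j+1}$ is allowed, with $U=\diag(e^{ij})$. For $k<n$ and $\varphi\in\Pi_k$, the entries of $\varphi(\mcal T)\bs e_1$ are the coefficients of the polynomial $\varphi(1-2x)$, which equals $1$ at $x=1/2$. The Cauchy--Schwarz inequality gives $\theta_k\ge\sqrt3/2$ for all $k$. $\Box$
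\end{remark}

\section{Approximate block factorization preconditioner}
We return to \eqref{eq:saddle} and \eqref{eq:ABF}. GMRes for $\hat{\mcal A}^{-1}\mcal A$ in the $\mcal L\mcal D\mcal U$ inner product, and GMRes for $(\mcal L\mcal H)^{-1}\mcal A\,\mcal U^{-1}$ in the $\mcal D$ inner product, are the two methods studied in~\cite{ChenWu}. Both are equivalent to Euclidean GMRes for
$$
\mcal T=\mcal D^{1/2}(\mcal L\mcal H)^{-1}\mcal A\,\mcal U^{-1}\mcal D^{-1/2}.
$$
Except in the statements of the theorems, we write $A$, $B$ and $C$ for the scaled blocks $R_A^{1/2}AR_A^{1/2}$, $R_S^{1/2}BR_A^{1/2}$ and $R_S^{1/2}CR_S^{1/2}$. This amounts to taking $R_A=I$ and $R_S=I$. Multiplying out, as in~\cite{ChenWu}, gives
\begin{equation}\label{eq:T}
\mcal T=\begin{pmatrix}A&(I-A)B^{\intercal}\\-B(I-A)&\bar S\end{pmatrix},\qquad
\bar S=B(2I-A)B^{\intercal}+C .
\end{equation}
This formula does not require $A$ to be symmetric.

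Our examples are built from the scalar blocks $A=a$, $B=\sqrt w$, $C=c$. For these $S=w+c$, and $\mcal T$ has the characteristic polynomial
\begin{equation}\label{eq:chi}
\chi_{a,w,c}(z)=z^2-\big(a+c+(2-a)w\big)z+ac+w .
\end{equation}
The same eigenvalues, together with the eigenvalue $1$, and the same $S$ are obtained from
\begin{equation}\label{eq:Czero}
A=\diag(a,1),\qquad B=(\sqrt w,\ \sqrt c\,),\qquad C=0 .
\end{equation}

\subsection{The convergence threshold}
We consider two classes, both with $C=C^{\intercal}\ge0$. In the first, $A$ may be nonsymmetric:
\begin{equation}\label{eq:class1}
\mu_1\|v\|^2\le(Av,v),\quad\|Av\|^2\le\mu_2(Av,v)\quad\forall v\in\mathbb R^n,\qquad
\kappa_1I\le BB^{\intercal}+C\le\kappa_2I .
\end{equation}
For symmetric $A$ this is \eqref{eq:equiv}. In the second, $R_S$ is compared with the exact Schur complement, as is customary for the Stokes problem:
\begin{equation}\label{eq:class2}
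A=A^{\intercal},\quad\mu_1I\le A\le\mu_2I,\qquad\kappa_1I\le BA^{-1}B^{\intercal}+C\le\kappa_2I .
\end{equation}
In both cases $\|A\|\le\mu_2$, and $B$ and $C$ are bounded. By Remark~\ref{rm:examples}, both classes are admissible.

\begin{lemma}\label{lem:negative}
Put $\kappa=\kappa_2$ for the class \eqref{eq:class1} and $\kappa=\mu_2\kappa_2$ for the class \eqref{eq:class2}. Then $\Sigma\cap(-\infty,0]=\emptyset$ if and only if $\eta(\mu_2,\kappa)>0$.
\end{lemma}
\begin{proof}
Let $t\ge0$. The block $A+tI$ is invertible, and its Schur complement in $\mcal T+tI$ is
$$
Z_t=tI+C+B\phi_t(A)B^{\intercal},\qquad
\phi_t(a)=\frac{(1+t)^2}{a+t}-t=\frac{1-t(a-2)}{a+t}.
$$
Expanding both sides gives the identity
\begin{equation}\label{eq:identity}
(\mu_2+t)\big(t+\kappa\,\phi_t(\mu_2)\big)=(t-\sqrt\kappa)^2+t\,\mu_2(\kappa+\sqrt\kappa)\,\eta(\mu_2,\kappa).
\end{equation}

Suppose $\eta(\mu_2,\kappa)\le0$. The right side of \eqref{eq:identity} is positive at $t=0$ and non-positive at $t=\sqrt\kappa$. So for the member $A=\mu_2$, $B=\sqrt\kappa$, $C=0$, we have $Z_t=0$ for some $t>0$, and $-t\in\Sigma$.

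Suppose $\eta(\mu_2,\kappa)>0$. We show that $(Z_tq,q)>0$ for every real $q\ne0$. For $x=(A+tI)y$, the bounds $\|Ay\|^2\le\mu_2(Ay,y)$ and $(Ay,y)\le\mu_2\|y\|^2$ give
$$
\|x\|^2\le(\mu_2+2t)(Ay,y)+t^2\|y\|^2\le(\mu_2+t)(x,y).
$$
Hence $(\phi_t(A)x,x)\ge\phi_t(\mu_2)\|x\|^2$ for all real $x$. If $\phi_t(\mu_2)>0$, then
$$
(Z_tq,q)\ge(Cq,q)+\phi_t(\mu_2)\|B^{\intercal}q\|^2>0 .
$$
If $\phi_t(\mu_2)\le0$, we claim that
\begin{equation}\label{eq:Zt}
(Z_tq,q)\ge\big(t+\kappa\,\phi_t(\mu_2)\big)\|q\|^2,
\end{equation}
which is positive by \eqref{eq:identity}. For the class \eqref{eq:class1}, \eqref{eq:Zt} follows from $\|B^{\intercal}q\|^2\le\kappa_2\|q\|^2$. For the class \eqref{eq:class2}, note that $a\phi_t(a)$ is the product of the positive increasing factor $a/(a+t)$ and the decreasing factor $1-t(a-2)$. It is therefore decreasing where it is non-positive, and $a\phi_t(a)\ge\mu_2\phi_t(\mu_2)$ on $(0,\mu_2]$. Thus $\phi_t(A)\ge\mu_2\phi_t(\mu_2)A^{-1}$, and \eqref{eq:Zt} follows from $BA^{-1}B^{\intercal}\le\kappa_2I$.
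\end{proof}

In terms of the unscaled matrices we obtain the following result.
\begin{theorem}\label{the:threshold}
Fix $0<\mu_1\le\mu_2$ and $0<\kappa_1\le\kappa_2$. Consider GMRes for $\hat{\mcal A}^{-1}\mcal A$ in the $\mcal L\mcal D\mcal U$ inner product, with $C=C^{\intercal}\ge0$ and with $R_A$ and $R_S$ SPD.
\begin{enumerate}[\rm(i)]
\item GMRes converges uniformly over all systems, with $A$ not necessarily symmetric, that satisfy
$$
\mu_1\|v\|_{R_A^{-1}}^2\le(Av,v),\quad\|Av\|_{R_A}^2\le\mu_2(Av,v)\quad\forall v,\qquad
\kappa_1R_S^{-1}\le S\le\kappa_2R_S^{-1},
$$
if and only if $2/\mu_2+1/\sqrt{\kappa_2}>1$. The same is true for the systems with SPD $A$ that satisfy \eqref{eq:equiv}.
\item Let $A$ be SPD, and let $S$ be replaced in \eqref{eq:equiv} by $S_A=BA^{-1}B^{\intercal}+C$. Then GMRes converges uniformly if and only if $2/\mu_2+1/\sqrt{\mu_2\kappa_2}>1$.
\end{enumerate}
If the respective condition fails, then for every $k$ there are a system of size $O(k)$ and a vector $\bs r_0\ne0$ for which the residual does not decrease in the first $k$ steps. One may take $A$ SPD, $R_A=\mu_2A^{-1}$, and $R_S=\kappa_2S^{-1}$ in {\rm(i)} or $R_S=\kappa_2S_A^{-1}$ in {\rm(ii)}.
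\end{theorem}
\begin{proof}
Sufficiency follows from Lemma~\ref{lem:negative} and Theorem~\ref{the:general}(iii). For necessity and the last statement it is enough to treat the subclass with $\mu_1=\mu_2$ and $\kappa_1=\kappa_2$. There the scaled block is $A=\mu_2I$; for \eqref{eq:class1} this follows from
$$
\|(A-\mu_2I)v\|^2\le\mu_2^2\|v\|^2-\mu_2(Av,v)\le0 .
$$
Let $\tau$ decrease from $1$ to $0$. Replace $B$ by $\tau B$, and replace $C$ by $C+(1-\tau^2)BB^{\intercal}$ in case (i) and by $C+(1-\tau^2)BA^{-1}B^{\intercal}$ in case (ii). This path stays in the subclass and ends at $\mcal T=\diag(\mu_2I,\kappa_2I)$. If the condition fails, Lemma~\ref{lem:negative} and Theorem~\ref{the:general}(iii) exclude uniform convergence, and Theorem~\ref{the:general}(ii) provides the stagnating systems.
\end{proof}

For example, if $R_S=S_A^{-1}$ is exact, the threshold is $\mu_2<4$.

\begin{remark}\rm
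The stagnating systems in (i) can be described explicitly. Take $a=\mu_2$ and $w+c=\kappa_2$ in \eqref{eq:chi}. Then $\chi(1)=(\mu_2-1)(\kappa_2-1)$ and $\chi(0)>0$, so non-real roots lie on the circle
$$
|z-1|^2=(\mu_2-1)(\kappa_2-1),
$$
and zero is never a root. The roots are positive for $w=0$. If $\eta\le0$, they are negative for $w=\kappa_2$. They must then sweep out the whole circle, the circle encloses the origin, and Lemma~\ref{lem:lower} applies to it. A point of the circle requires $w=0$ only if it equals $\mu_2=\kappa_2$, and this value is also an eigenvalue for $A=\mu_2I_2$, $B=(\sqrt{\kappa_2},0)$, $C=0$. So the examples can be chosen with $B$ of full row rank. If $\mu_1\le1$, then by \eqref{eq:Czero} there are also examples with $C=0$. $\Box$
\end{remark}

\subsection{The number of iterations}
From now on $A$ is symmetric and \eqref{eq:equiv} and \eqref{eq:range} hold. Then $\|I-A\|\le1$, and
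\begin{equation}\label{eq:etabounds}
\max\Big\{\frac{2-\mu_2}2,\ \frac1{\sqrt{\kappa_2}}\Big\}\le\eta\le2-\mu_2+\frac1{\sqrt{\kappa_2}}\le2 .
\end{equation}
Theorem~\ref{the:enclosure} would lose a logarithm, so we estimate the resolvent directly. Put
$$
\ell=\frac{\min\{\mu_1,\kappa_1\}}{800},\qquad b=\frac{\max\{\mu_1,\kappa_1\}}{800},\qquad D=\frac{16}\eta,\qquad L=17\kappa_2 .
$$
Note that $b\le D$ and $b+D\le L$. With the rectangle $Q=\{0\le\re z\le1,\ |\im z|\le1\}$, define the full continuum
$$
K=[\ell,L]\cup(b+DQ).
$$
The set $K$ is far from convex, and this is what a field of values cannot capture.

An eigenvector $(v,q)$ of a matrix of the form \eqref{eq:T} with a non-real eigenvalue satisfies $\|v\|=\|q\|$; see~\cite{BS}. The next proof uses an approximate form of this fact.

\begin{lemma}\label{lem:first}
For every $z\notin K$ we have $\|(zI-\mcal T)^{-1}\|\le6/\dist(z,K)$.
\end{lemma}
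\begin{proof}
Let $\bs x=(v,q)$ be a complex unit vector and let $\epsilon=\|(\mcal T-zI)\bs x\|$. We must show that $\dist(z,K)\le6\epsilon$. Put
$$
y=B^{\intercal}q,\qquad\alpha=(Av,v),\qquad\beta=(\bar Sq,q)=((2I-A)y,y)+(Cq,q),\qquad\tau=\alpha+\beta+\epsilon .
$$
Then $\alpha,\beta\ge0$ and $\alpha+\beta\le2\kappa_2$. The off-diagonal part of $\mcal T$ is skew-symmetric, and $\diag(I,-I)\,\mcal T$ is symmetric. Therefore
\begin{equation}\label{eq:reim}
|\re z-\alpha-\beta|\le\epsilon,\qquad|\im z|\,\big|\|v\|^2-\|q\|^2\big|\le\epsilon .
\end{equation}
In particular $\re z\ge\tau-2\epsilon$. The first block row gives
\begin{equation}\label{eq:row}
\|(A-zI)v+(I-A)y\|\le\epsilon .
\end{equation}

Let $P$ be the spectral projector of $A$ for the interval $[3/2,2]$, and let $P'=I-P$. Then
$$
\|Pv\|^2\le\alpha,\qquad\|P'y\|^2+(Cq,q)\le2\beta .
$$
If $|z|\le3$, applying $P$ in \eqref{eq:row} gives $\frac12\|Py\|\le5\sqrt\alpha+\epsilon$. If $|z|>3$, applying $P'$ gives $\frac32\|P'v\|\le\sqrt{2\beta}+\epsilon$. Since $\kappa_1\|q\|^2\le\|y\|^2+(Cq,q)$, we conclude that for $\epsilon\le1$,
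\begin{equation}\label{eq:tau}
\kappa_1\|q\|^2\le200\,\tau\quad\text{if }|z|\le3,\qquad\qquad\|v\|^2\le2\tau\quad\text{if }|z|>3 .
\end{equation}
We also have $\mu_1\|v\|^2\le\tau$ in all cases.

Consider first the case $\big|\|v\|^2-\|q\|^2\big|\ge1/2$. By \eqref{eq:reim}, $|\im z|\le2\epsilon$ and $|z|\le3\tau$. If $\tau<1$, then $\epsilon\le1$ and $|z|\le3$, so \eqref{eq:tau} gives $\min\{\mu_1,\kappa_1\}\le201\,\tau$. Thus $\tau\ge\ell$, whether or not $\tau<1$, and
$$
\ell-2\epsilon\le\re z\le2\kappa_2+\epsilon .
$$
The distance from $z$ to $[\ell,L]$ is at most $3\epsilon$.

In the remaining case both $\|v\|^2$ and $\|q\|^2$ exceed $1/4$. If $\tau<1$, then $\tau\ge\mu_1/4$, and \eqref{eq:tau} gives $\tau\ge\kappa_1/800$ or $\tau\ge1/8$. Thus always $\tau\ge b$, and $\re z\ge b-2\epsilon$. It remains to bound $|z|$. From \eqref{eq:row} and $\|v\|\ge1/2$ we get
$$
|z|\le2+2\|y\|+2\epsilon .
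$$
We have $(2-\mu_2)\|y\|^2\le\beta\le|z|+\epsilon$ and $\|y\|\le\sqrt{\kappa_2}$. So by \eqref{eq:etabounds},
$$
\eta\|y\|^2\le|z|+\epsilon+\|y\|\le2+3\|y\|+3\epsilon .
$$
Either $\|y\|\le1+\epsilon$, or the right side is at most $6\|y\|$. In both cases $\|y\|\le6/\eta+\epsilon$, and hence $|z|\le D+4\epsilon$. The distance from $z$ to $b+DQ$ is at most $4\sqrt2\,\epsilon\le6\epsilon$.
\end{proof}

Recall that $N=\sqrt{\kappa_2/(\mu_1\kappa_1\eta)}$.
\begin{lemma}\label{lem:green}
There is an absolute constant $c_0>0$ such that $G_K(0)\ge2c_0/N$.
\end{lemma}
\begin{proof}
Let $\Phi_0$ be the exterior map of the fixed rectangle $Q$ with $\Phi_0'(\infty)>0$, and let $h_0=\frac12(\Phi_0+1/\Phi_0)$. Then $h_0$ maps the complement of $Q$ conformally onto the complement of $[-1,1]$. By symmetry it is real and increasing on $(-\infty,0]$ and on $[1,\infty)$. Also $|h_0(z)|\le c_2(1+|z|)$ with an absolute constant $c_2$.

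For $t\ge0$ we have $h_0(-t)=-\cosh G(t)$, where $G(t)=\log|\Phi_0(-t)|$ and $G(0)=0$. By Schwarz reflection in the left side of $Q$, the map $\Phi_0$ extends conformally to a neighborhood of $0$. So $G'\ge c_1$ on $[0,1]$ with an absolute constant $c_1>0$, and $(\cosh G)'(t)\ge c_1^2t$ there.

The function $h(z)=h_0((z-b)/D)$ maps the complement of $K$ conformally onto the complement of the interval $[h(\ell),h(L)]$. The formula for the Green's function of an interval gives
$$
G_K(0)=\log\frac{1+\xi}{1-\xi}\ge2\xi,\qquad\xi^2=\frac{h(\ell)-h(0)}{h(L)-h(0)} .
$$
Here
$$
h(\ell)-h(0)\ge c_1^2\,\frac{b^2-(b-\ell)^2}{2D^2}\ge\frac{c_1^2\,b\ell}{2D^2},\qquad
h(L)-h(0)\le c_2\Big(2+\frac LD\Big)\le\frac{3c_2L}D .
$$
Thus $\xi^2\ge c_1^2b\ell/(6c_2DL)$, and $b\ell/(DL)$ is an absolute multiple of $N^{-2}$.
\end{proof}

We turn to the lower bound. Let $\Sigma_0$ be the compact set of all roots of \eqref{eq:chi} with $a\in[\mu_1,\mu_2]$, $w,c\ge0$ and $w+c\in[\kappa_1,\kappa_2]$. Instead of describing $\Sigma_0$, we let the coupling $w$ become complex.

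\begin{lemma}\label{lem:sharp}
For all $k\ge1$ we have $e_k(\Sigma_0)\ge e^{-400k/N}$.
\end{lemma}
\begin{proof}
Taking $a=1$ shows that $[1/2,\kappa_2]\subset\Sigma_0$. Let $\varphi\in\Pi_k$ and put
$$
E=\max_{\Sigma_0}|\varphi|>0,\qquad U(z)=\frac1k\log\frac{|\varphi(z)|}E,\qquad M(R)=\max\Big\{0,\max_{|z|\le R}U(z)\Big\}.
$$
We must show that $U(0)\le400/N$.

For fixed $a$ and $c$ and complex $w$, let $\tilde U(w)$ be the maximum of $U$ over the two roots of $\chi_{a,w,c}$. If $Y(w)$ is the companion matrix of this polynomial, then $Ee^{k\tilde U(w)}$ is the spectral radius of $\varphi(Y(w))$. The logarithm of the spectral radius of a holomorphic matrix function is subharmonic, by Vesentini's theorem~\cite[Section 6.4]{Ransford}. So $\tilde U$ is subharmonic.

Suppose that $\tilde U\le0$ on a real interval $[w_0,w_0+R]$, and that $\tilde U\le M_0$ on the disc $|w-w_0|\le R$, where $M_0\ge0$. Then on this disc
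\begin{equation}\label{eq:slit}
\tilde U(w)\le2M_0\sqrt{|w-w_0|/R}.
\end{equation}
Indeed, $\zeta=\sqrt{(w-w_0)/R}$ maps the slit disc onto the upper half of the unit disc. There the maximum principle bounds $\tilde U$ by the harmonic function $\frac{2M_0}\pi\arg\frac{1+\zeta}{1-\zeta}$, which is at most $\frac{4M_0}\pi|\zeta|$. We shall also use that the roots of $z^2-\alpha z+\beta$ have modulus at most $|\alpha|+\sqrt{|\beta|}$.

\emph{Step 1.} The Green's function $G$ of an interval $[x_1,x_2]$ satisfies
$$
1+\tfrac12G(z)^2\le\cosh G(z)=\frac{|z-x_1|+|z-x_2|}{x_2-x_1}\le1+\frac{2|z-x_1|}{x_2-x_1}.
$$
For the interval $[1/2,\kappa_2]$, Bernstein's lemma~\cite[Section 5.5]{Ransford} gives $U\le G$. Hence
\begin{equation}\label{eq:step1}
M(R)\le4\sqrt{R/\kappa_2}\qquad\text{for }R\ge1 .
\end{equation}

\emph{Step 2.} We show that
\begin{equation}\label{eq:step2}
M(4)\le140\sqrt{\eta/\kappa_2}.
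\end{equation}
For $\eta\ge1/16$ this follows from \eqref{eq:step1}. Let $\eta<1/16$, and take $a=\mu_2$, $c=0$, $w_0=1$ and $R=1/(2\eta^2)>128$. The polynomial \eqref{eq:chi} becomes
$$
z^2-\big(2+(2-\mu_2)(w-1)\big)z+w .
$$
By \eqref{eq:etabounds}, $1+R\le\eta^{-2}\le\kappa_2$ and $2-\mu_2\le2\eta<1/8$. Thus $\tilde U\le0$ on $[1,1+R]$, and for $|w-1|\le R$ the roots have modulus at most $2+2/\eta\le3/\eta$. Every $z$ with $|z|\le4$ is a root for
$$
w=\frac{z(\mu_2-z)}{1-(2-\mu_2)z},
$$
and this value satisfies $|w-1|\le49<R$. So \eqref{eq:slit} and \eqref{eq:step1} give
$$
U(z)\le14\sqrt2\,\eta\,M(3/\eta)\le56\sqrt6\,\sqrt{\eta/\kappa_2},
$$
which proves \eqref{eq:step2}.

\emph{Step 3.} Take $a=\mu_1$, $c=\kappa_1$, $w_0=0$ and $R=1/2$. For $w\in[0,1/2]$ we have $w+c\in[\kappa_1,1]$, so $\tilde U(w)\le0$. For $|w|\le1/2$ the roots have modulus at most $3$. Finally, $z=0$ is a root for $w=-\mu_1\kappa_1$. By \eqref{eq:slit} and \eqref{eq:step2},
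$$
U(0)\le\tilde U(-\mu_1\kappa_1)\le2M(4)\sqrt{2\mu_1\kappa_1}\le400/N ,
$$
as required.
\end{proof}

The three lemmas determine the number of iterations.
\begin{theorem}\label{the:count}
Let the constants satisfy \eqref{eq:range}. Let $\theta_k$ be the worst-case relative residual after $k$ steps of GMRes for $\hat{\mcal A}^{-1}\mcal A$ in the $\mcal L\mcal D\mcal U$ inner product, over all systems with SPD $A$ that satisfy \eqref{eq:equiv}. Then, with an absolute constant $c_0>0$,
$$
e^{-400k/N}\le\theta_k\le96\,e^{-c_0k/N},\qquad
N=\left(\frac{\kappa_2}{\mu_1\kappa_1\,\big(2/\mu_2+1/\sqrt{\kappa_2}-1\big)}\right)^{1/2}.
$$
The lower bound holds already for systems with $C=0$ and at most $6k+6$ unknowns. For $0<\varepsilon\le1/2$, the number of iterations needed in the worst case to reduce the residual by the factor $\varepsilon$ lies between two absolute multiples of $N\log(1/\varepsilon)$.
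\end{theorem}
\begin{proof}
By Lemma~\ref{lem:first}, we may apply Lemma~\ref{lem:faber} with $M=6$, and Lemma~\ref{lem:green} then gives the upper bound. For the lower bound, apply Lemma~\ref{lem:lower} to $\Sigma_0$ and use Lemma~\ref{lem:sharp}. As $\mcal T_z$ we take the $3\times3$ matrices given by \eqref{eq:Czero}, which belong to the class because $\mu_1\le1\le\mu_2$. The last statement follows from the two bounds and $N\ge1$.
\end{proof}

\begin{remark}\rm
If $\mu_2\le3/2$, then $N$ is of order $\sqrt{\mu_2/\mu_1}\,\sqrt{\kappa_2/\kappa_1}$, the product of the conjugate gradient counts for the two blocks. This is also the optimal order of the number of products with $B$ and $B^{\intercal}$ in first-order methods for linearly constrained strongly convex minimization~\cite{SCKR}. There it is reached with an inner Chebyshev loop that needs spectral bounds, and with fewer gradient evaluations. GMRes reaches it with one inner sweep per solve and no parameters. At the endpoint $\mu_2=2$, which the FOV analysis of~\cite{ChenWu} does not cover, the exponent changes: $N=\kappa_2^{3/4}/\sqrt{\mu_1\kappa_1}$. $\Box$
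\end{remark}

\begin{remark}\rm
The stagnation results and the lower bound also hold for left or right preconditioned GMRes in the Euclidean inner product. Indeed, Lemma~\ref{lem:lower} can be applied to the matrices $\hat{\mcal A}^{-1}\mcal A$ or $\mcal A\hat{\mcal A}^{-1}$, which have the same eigenvalues as $\mcal T$. The upper bounds carry over to left preconditioned Euclidean GMRes after multiplication by the square root of the condition number of $\mcal L\mcal D\mcal U$. $\Box$
\end{remark}

When $\eta>0$ but $\mu_2>2$, or when $A$ is nonsymmetric, Theorems~\ref{the:general} and~\ref{the:threshold} give uniform convergence and identify the convergence factor in terms of $\Sigma$. We have not determined its order in the four constants in these cases.

\end{document}
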